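# A Scalable Two-Level Overlapping Domain Decomposition Method for the Dual Rudin–Osher–Fatemi Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a coarse mesh correction for overlapping domain decomposition applied to the dual isotropic Rudin–Osher–Fatemi (ROF) model on a square, and prove a convergence rate independent of the number of subdomains. Let $h$, $H$, and $\delta$ be the pixel size, the subdomain size, and the overlap, and let $\kappa\simeq(H/\delta)(1+\log(H/h))$. For a bounded image of bounded variation, the $L^2$ error after $n$ sweeps is $O(\kappa n^{-1}\log^{3/2}n+h^{1/4})$. The last term has the order of the classical bound on the discretization error. The same estimate holds in the root mean square sense when bounded, centered, uncorrelated pixel noise is added. For an arbitrary bounded image the error is $O(\kappa^{1/2}n^{-1/2}\log n+h^{1/4})$. Each sweep solves independent subdomain problems and one coarse problem with four unknowns per coarse node, inside an accelerated outer iteration. The proof combines a stable two-level decomposition of the constraint $|p|\le1$ with a logarithmic $H^1$ estimate for nearly optimal dual fields.

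**Key words.** Rudin–Osher–Fatemi model, dual formulation, two-level domain decomposition, coarse mesh correction, constraint decomposition, scalability

**AMS subject classifications.** 65N55, 65K15, 68U10

## 1. Introduction

Given an image $g$ on $\Omega=(0,1)^2$ and $\lambda>0$, the Rudin–Osher–Fatemi (ROF) model [15] defines the restored image $u^*$ as the solution of

$$\min_{u\in BV(\Omega)}\Big\{\lambda TV(u)+\tfrac12\|u-g\|^2\Big\}.\tag{1.1}$$

Here $TV$ is the isotropic total variation, and $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and inner product of $L^2(\Omega)$. One has $u^*=g-\lambda\operatorname{div}p^*$ for any solution $p^*$ of the dual problem

$$\min\big\{\|\lambda\operatorname{div}p-g\|^2:\ p\in H_0(\operatorname{div};\Omega),\ |p|\le1\big\}.\tag{1.2}$$

Chang, Tai, Wang, and Yang [3] decomposed the constraint in (1.2) by a partition of unity. They obtained overlapping domain decomposition methods (DDMs) with $\|u^n-u^*\|\le Cn^{-1/2}$, where $C$ grows like the inverse of the overlap. Their guaranteed iteration count therefore grows at least in proportion to the number of subdomains. They left the addition of a coarse mesh correction to future work. The purpose of such a correction is *scalability*: a convergence rate that does not depend on the number of subdomains.

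The related work falls into three groups.

- *One-level dual methods.* The $O(1/n)$ energy estimate of [3] was refined and generalized by Park [13] and by Hilb and Langer [9]. Lee and Park [11] proved an $O(1/n^2)$ energy estimate for an accelerated nonoverlapping method. The constants depend on the decomposition, as they must (see Remark 3.2).
- *Methods with global communication.* A coarse correction for the primal problem was proposed in [21]. The absence of a two-level Schwarz method for the dual problem was noted in [14, Remark 4.7]. The multigrid methods of Guerra and Valkonen [7, 8] retain the $O(1/n)$ guarantees of the underlying fine-grid iterations. Jacobs, Léger, Li, and Osher [10] proved a grid-independent $L^2$ rate $O(n^{-1/3})$ for bounded images, with one global elliptic solve per iteration.
- *Two-level methods for obstacle problems.* Tai [17] and Badea, Tai, and Wang [1] proved scalability for strongly convex problems in $H^1$ with scalar obstacle constraints.

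Two difficulties, both identified in [3, Remark 2.2], separate (1.2) from the last group. The energy controls only $\operatorname{div}p$, and the constraint is vector valued, with a curved boundary. We treat them as follows.

First, we show that data of bounded variation admit nearly optimal dual fields whose *full* gradient is bounded in $L^2$, up to a logarithm of the accuracy (Lemmas 3.7 and 3.8). This lets us work in an $H^1$ metric.

Second, we use a coarse space that contains local dilations and rotations of the current iterate. With it, the constraint has a stable two-level decomposition (Lemma 3.4). The stability holds in a norm that depends on the iterate, and we exhibit one convex functional whose Bregman distance is equivalent to the square of this norm (Lemma 3.3).

To our knowledge, the result is the first DDM for the ROF model with a proof of scalability. For bounded images of bounded variation it also doubles the convergence exponent of [3], up to logarithms and down to an error of order $h^{1/4}$.

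Section 2 describes the algorithms. Section 3 states and proves the convergence estimates, and section 4 contains concluding remarks.

## 2. Two-level overlapping domain decomposition algorithms

We use the finite difference scheme of [2], which is also the one used in [3, section 4]. Let $1/h$ be an integer and $\mathcal N=\{0,h,\dots,1\}^2$. The pixels are the squares $Q_x=x+(-h,0)^2$, $x\in\mathcal N$, that lie in $\Omega$. Let $\Pi$ be the $L^2$ projection onto pixelwise constant functions. Set

$$Y=\{p:\mathcal N\to\mathbb R^2:\ p_l(x)=0\text{ if }x_l\in\{0,1\},\ l=1,2\},\qquad K=\{p\in Y:|p|\le1\}.$$

On $Q_x$ define $\operatorname{div}_hp=h^{-1}\sum_l(p_l(x)-p_l(x-h\mathbf e_l))$. The values of $p_1$ on $\{x_2=0\}$ and of $p_2$ on $\{x_1=0\}$ are auxiliary and do not enter $\operatorname{div}_hp$. The discrete dual problem is

$$\min_{p\in K}\big\{D(p):=\|u(p)\|^2\big\},\qquad u(p):=\Pi g-\lambda\operatorname{div}_hp.\tag{2.1}$$

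Let $p_h^*$ be a minimizer, $u_h^*=u(p_h^*)$, and $\zeta(p)=D(p)-D(p_h^*)$. The optimality condition gives

$$\|u(p)-u_h^*\|^2\le\zeta(p)\qquad\forall p\in K.\tag{2.2}$$

For pixelwise constant $w$, let $(\nabla_hw)_l(x)=h^{-1}(w|_{Q_{x+h\mathbf e_l}}-w|_{Q_x})$ if both pixels exist, and zero otherwise. Put $TV_h(w)=h^2\sum_x|\nabla_hw(x)|$. Summation by parts gives $(w,\operatorname{div}_hp)\le TV_h(w)$ for $p\in K$.

For an edge $e=(x,x')$ between neighboring nodes, write $\partial_ew=w(x')-w(x)$ and $|w|_e^2=\frac12(|w(x)|^2+|w(x')|^2)$. For $v\in K$ define

$$|w|_1^2=\sum_e|\partial_ew|^2,\qquad \|w\|_v^2=|w|_1^2+\sum_e|\partial_ev|^2|w|_e^2,\qquad R(v)=\sum_e\frac{|\partial_ev|^2}{2-|v|_e^2}.\tag{2.3}$$

Then

$$\|\operatorname{div}_hw\|^2\le2|w|_1^2,\qquad 0\le R(v)\le|v|_1^2.\tag{2.4}$$

Throughout, $C$ denotes an absolute constant whose value may change.

### 2.1. The subdomain corrections

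Divide $\Omega$ into closed coarse squares $T$ of side $H$, a multiple of $h$. As in [3], cover $\Omega$ by overlapping subdomains of $M_c$ colors, and let $\theta_1,\dots,\theta_{M_c}\ge0$ be a partition of unity subordinate to the colors. We assume that no edge joins two subdomains of the same color. Put

$$\Theta=1+\max_T\sum_{j=1}^{M_c}\sum_{e\subset T}|\partial_e\theta_j|^2,\qquad\Lambda=1+\log(H/h),\qquad\kappa=M_c\Theta\Lambda.\tag{2.5}$$

In the standard decomposition, the subdomains are the coarse squares enlarged by $\delta\in[h,H/4]$, there are four colors, and the $\theta_j$ are tensor products of piecewise linear ramps. In each $T$, only $O(H\delta/h^2)$ differences $\partial_e\theta_j$ are nonzero, and each is $O(h/\delta)$. Hence

$$\kappa\le C\,\frac H\delta\Big(1+\log\frac Hh\Big).\tag{2.6}$$

At an iterate $v\in K$, we use the local correction sets of [3]:

$$W_j(v)=\{\theta_j(q-v):q\in K\},\qquad1\le j\le M_c.$$

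### 2.2. The coarse correction

A coarse space that is fixed in advance can be blocked by the constraint.

**Proposition 2.1.** *For every subspace $V_0\subset Y$ there are $v\in K$ and a set of at most $\dim V_0$ nodes such that every $w\in V_0$ with $v+w\in K$ vanishes outside this set.*

*Proof.* Choose $y$ of maximal support in the Euclidean orthogonal complement $V_0^\perp\subset Y$. Let $v=y/|y|$ on that support and $v=0$ elsewhere. If $w\in V_0$ and $v+w\in K$, then $2v\cdot w+|w|^2\le0$ on the support. Multiplying by $|y|$ and summing gives $\sum_x|y||w|^2\le0$, so $w$ vanishes on the support.

At any other node all elements of $V_0^\perp$ vanish, so $V_0$ contains every field of $Y$ supported at that node. Apart from the corners, where all fields vanish, there are at most $\dim V_0$ such nodes. ∎

We therefore let the coarse space depend on $v$. With $v^\perp=(-v_2,v_1)$, define pointwise

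$$B_v\xi=(1-|v|^2)\,c+a\,v+b\,v^\perp,\qquad\xi=(c,a,b)\in\mathbb R^2\times\mathbb R\times\mathbb R.\tag{2.7}$$

For $s\ge0$, consider the product of two discs

$$Z(s)=\{(c,a,b):\ |c|\le\tfrac14,\ \ (1+2a)^2+4b^2\le1+s\}.$$

Let $\varphi_i$ be the bilinear hat function of the coarse node $x^i$, and put

$$S_i=\{x\in\mathcal N:\varphi_i(x)>0\},\qquad s_i=\min_{S_i}(1-|v|^2).$$

Let $Z_i$ be the set of $(c,a,b)\in Z(s_i)$ such that $c_l=b=0$ whenever $x^i_l\in\{0,1\}$. The coarse correction set is

$$W_0(v)=\Big\{\sum_i\varphi_iB_v\xi_i:\ \xi_i\in Z_i\Big\}.\tag{2.8}$$

**Proposition 2.2.** *Let $v\in K$. If $\xi\in Z(1-|v(x)|^2)$, then $|v(x)+B_{v(x)}\xi|\le1$. Each $W_j(v)$, $0\le j\le M_c$, is compact and convex, contains $0$, and satisfies $v+W_j(v)\subset K$.*

*Proof.* Put $s=1-|v|^2$ at the node $x$. The vector $v+B_v\xi$ is the average of $v+2sc$ and $(1+2a)v+2bv^\perp$. The first has length at most $|v|+s/2\le1$. The second has squared length at most $(1+s)(1-s)\le1$. This proves the first claim.

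Since $\sum_i\varphi_i=1$, it follows that $|v+w|\le1$ for $w\in W_0(v)$. If $x_l\in\{0,1\}$ and $\varphi_i(x)>0$, then $x_l^i=x_l$, so the $l$th component of $B_{v(x)}\xi_i$ vanishes. Thus $w\in Y$. The remaining claims are immediate. ∎

### 2.3. DDMs for the dual problem (2.1)

The basic step is a parallel subspace correction for minimizing over $K$ a functional $F=R+(\text{affine function})$.

---

**Algorithm I: One two-level sweep**

1. Given $v\in K$, compute in parallel
$$w_j=\arg\min_{w\in W_j(v)}\big\{\langle F'(v),w\rangle+6\|w\|_v^2\big\},\qquad0\le j\le M_c.\tag{2.9}$$
2. Return $v^+=v+\alpha\sum_{j=0}^{M_c}w_j$, where $\alpha=(M_c+1)^{-1}$.

---

The sweeps are used inside an accelerated dual averaging iteration of the type of Nesterov [12] and Tseng [19]. Below, $C_1\ge1$ is the absolute constant of Lemma 3.5.

---

**Algorithm II: Accelerated two-level DDM**

1. Set $p^0=z^0=0$ and $\Psi_0=80\lambda^2R$.
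2. For $k=1,2,\dots$, with $\tau_k=2/(k+1)$:

   (i) Set $y^k=(1-\tau_k)p^{k-1}+\tau_kz^{k-1}$ and
   $$\Psi_k=\Psi_{k-1}+kL_k,\qquad L_k(z)=D(y^k)+\langle D'(y^k),z-y^k\rangle.$$

   (ii) Start from whichever of $0$ and $z^{k-1}$ has the smaller value of $\Psi_k$. Apply $n_k=\lceil4C_1\kappa\log(k+1)\rceil$ sweeps of Algorithm I to $F=\Psi_k/(80\lambda^2)$, and call the result $z^k$.

   (iii) Set $p^k=(1-\tau_k)p^{k-1}+\tau_kz^k$ and $u^k=u(p^k)$.

---

*Remark 2.1.* All iterates belong to $K$. For $j\ge1$, problem (2.9) splits into independent subdomain problems. For $j=0$, it is a sparse convex quadratic problem with at most four unknowns and two disc constraints per coarse node. Its coefficients are assembled by local sums and minima, and no fine-grid constraint appears in it. Iterate-dependent coarse corrections also occur in truncated multigrid methods [6], where they are obtained by removing the directions in which the energy is nonsmooth.

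## 3. Analysis of the convergence rate

We state the results first. We then analyze the algorithms relative to an arbitrary comparison field, and finally construct a good comparison field.

### 3.1. Main results

Extend scalar functions on $\Omega$ to be even and 2-periodic in each variable. Fix a smooth radial mollifier $\rho\ge0$ of integral one, supported in the unit disc. Write $\rho_\sigma=\sigma^{-2}\rho(\cdot/\sigma)$ and $g_\sigma=\rho_\sigma*g$.

**Theorem 3.1.** *Let $|g|\le M$ with $M>0$, and put $\ell=\lambda/M$. For every $k\ge1$ and every $\sigma\ge h$, Algorithm II satisfies*

$$\zeta(p^k)+\|u^k-u^*\|^2\le C\left\{\frac{M^2+\lambda\,TV(g_\sigma)\log(2+\ell/\sigma)}{k^2}+M^2\Big(\frac\sigma\ell+\frac h\sigma\Big)\right\},\tag{3.1}$$

*where $C$ is an absolute constant.*

The parameter $\sigma$ does not enter the algorithm. Choosing it appropriately gives rates in terms of the total number of sweeps.

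**Theorem 3.2.** *Let $|g|\le M$, and let $n=n_1+\dots+n_k$ be the number of sweeps used to compute $u^k$. The following hold with $C'$ depending only on $\lambda$ and $M$.*

(i) *If $g\in BV(\Omega)$, then*
$$\|u^k-u^*\|\le C'\Big(\sqrt{1+TV(g)}\;\frac{\kappa\log^{3/2}n}{n}+h^{1/4}\Big).\tag{3.2}$$

(ii) *Let $g=f+\omega$, where $f\in BV(\Omega)$ is deterministic, $|f|\le M$, and $\omega$ is pixelwise constant with centered, uncorrelated random values. Then $(\mathbb E\|u^k-u^*\|^2)^{1/2}$ obeys the bound (3.2) with $TV(f)$ in place of $TV(g)$.*

(iii) *Without any regularity assumption on $g$,*
$$\|u^k-u^*\|\le C'\Big(\frac{\sqrt\kappa\,\log n}{\sqrt n}+h^{1/4}\Big),\qquad\|u^k-u_h^*\|\le C'\Big(\frac{\kappa\log n}{n}\Big)^{1/5}.\tag{3.3}$$

*Remark 3.1.* By (2.6), the standard decomposition enters these bounds only through $H/\delta$ and $\log(H/h)$. The term $h^{1/4}$ has the order of the classical discretization error bounds obtained by mollification (cf. [20]). The second estimate in (3.3) has no such term, so scalability holds for every tolerance in the discrete problem.

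Part (i) can be compared directly with [3], whose analysis concerns the continuous problem. Fix $H/\delta$ and $g\in BV\cap L^\infty$, and take $h\simeq\min\{\delta,\varepsilon^4\}$. Then the error $\varepsilon$ is reached in $O(\varepsilon^{-1}\log^{5/2}(1/\varepsilon))$ sweeps, uniformly in $H$. The bound in [3] is $O(\delta^{-2}\varepsilon^{-2})$.

*Remark 3.2.* Such estimates are impossible for a method that moves information only a distance $O(H)$ per sweep, whether or not it is accelerated. Take $\lambda=1/4$. The data $0$ and $\mathbf 1_{\{x_1<1/2\}}$ have the solutions $u^*=0$ and $u^*=1/2$. For $n\le c/H$, the two outputs coincide on $\{x_1>3/4\}$, so one of the errors is at least $1/8$.

### 3.2. Useful lemmas

The first lemma explains the choice of $R$. The use of a weighted quadratic form to gain convexity in a second variable is similar in spirit to Sherman's regularizers [16].

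**Lemma 3.3.** *For $v,z\in K$,*

$$\tfrac1{10}\|z-v\|_v^2\le R(z)-R(v)-\langle R'(v),z-v\rangle\le6\|z-v\|_v^2.\tag{3.4}$$

*In particular, $R$ is convex on $K$.*

*Proof.* Put $r=z-v$ and fix an edge $e$. The numbers $d=2-|v|_e^2$ and $d'=2-|z|_e^2$ lie in $[1,2]$, and $|d-d'|\le2|r|_e$. The derivative of $d$ in the direction $r$ is $d'-d+|r|_e^2$. Hence the contribution of $e$ to the middle term of (3.4) is

$$\Delta=\frac{|\partial_ez|^2}{d'}-\frac{2\,\partial_ev\cdot\partial_ez}{d}+\frac{|\partial_ev|^2(d'+|r|_e^2)}{d^2}=\frac{U^2}{d'}+\frac{V^2}{d^2},$$

where $U=|\partial_ez-(d'/d)\partial_ev|$ and $V=|\partial_ev|\,|r|_e$.

With $X=|\partial_er|$ we have $|U-X|\le2V/d$. Thus

$$\Delta\le(X+2V)^2+V^2\le6(X^2+V^2).$$

Conversely, $X^2\le(U+2V/d)^2\le6(U^2/2+V^2/d^2)\le6\Delta$ and $V^2\le4\Delta$. Summing over $e$ proves the lemma. ∎

The next lemma is the two-level decomposition of the constraint.

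**Lemma 3.4.** *For $v,z\in K$ there are $r^0,\dots,r^{M_c}$ such that*

$$z-v=\sum_{j=0}^{M_c}r^j,\qquad\tfrac18r^j\in W_j(v),\qquad\sum_{j=0}^{M_c}\|r^j\|_v^2\le C\Theta\Lambda\|z-v\|_v^2.\tag{3.5}$$

*Proof.* We proceed in three steps.

*Step I: the decomposition.* Define the nodal functions

$$r=z-v,\qquad s=1-|v|^2,\qquad b=v^\perp\cdot r=v^\perp\cdot z,\qquad m=v\cdot r+\tfrac12b^2.$$

The constraint $|z|\le1$ reads $2v\cdot r+|r|^2\le s$. Therefore

$$|r|\le2,\qquad|b|\le\min\{1,|r|\},\qquad-2\le m\le s/2,\qquad|m|\le2|r|.\tag{3.6}$$

The curved constraint has thus given a scalar obstacle for $m$.

For a scalar nodal function $f$, let $I_if$ be the point of $[\min_{S_i}f,\max_{S_i}f]$ closest to zero. This is the nonlinear interpolation of [17, 1], applied to the positive and negative parts of $f$. For every $x\in S_i$,

$$I_if\ \text{ and }\ f(x)-I_if\ \text{ lie between }0\text{ and }f(x).\tag{3.7}$$

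Letting $I_i$ act componentwise on $r$, set

$$\xi(x)=\big(r,\ m-\tfrac12b^2,\ b\big)(x),\qquad\xi_i=\big(I_ir,\ I_im-\tfrac12(I_ib)^2,\ I_ib\big).$$

Since $(v\cdot r)v+(v^\perp\cdot r)v^\perp=|v|^2r$, we have $B_v\xi=r$. Define

$$r^0=\sum_i\varphi_iB_v\xi_i,\qquad\hat r=r-r^0=\sum_i\varphi_iB_v(\xi-\xi_i),\qquad r^j=\theta_j\hat r\quad(j\ge1).$$

The fields $r^j$, $0\le j\le M_c$, sum to $r$.

*Step II: admissibility.* We claim that

$$\tfrac18\xi_i\in Z(s(x))\quad\text{and}\quad\tfrac18(\xi(x)-\xi_i)\in Z(s(x))\qquad\forall x\in S_i.\tag{3.8}$$

By (3.6) and (3.7), both $\xi_i$ and $\xi(x)-\xi_i$ have the form $(c',a',b')$ with

$$a'=\mu-t/2,\qquad|c'|\le2,\qquad-2\le\mu\le s(x)/2,\qquad b'^2\le t\le1.$$

For the first vector, $t=(I_ib)^2$. For the second, $t=b(x)^2-(I_ib)^2$, which is at least $(b(x)-I_ib)^2$ by (3.7).

Clearly $|c'|/8\le1/4$. Since $a'^2\le2\mu^2+t/2$,

$$\Big(1+\frac{a'}4\Big)^2+\frac{b'^2}{16}-1\le\frac\mu2+\frac{\mu^2}8-\frac t4+\frac{3t}{32}\le\frac\mu2\Big(1+\frac\mu4\Big)\le s(x).$$

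This proves (3.8). In particular, $\xi_i/8\in Z(s_i)$.

If $x^i_l\in\{0,1\}$, then $v_l$ and $r_l$ vanish at $x^i$, and hence so does $b$. As $x^i\in S_i$, we get $I_ir_l=I_ib=0$. Thus $\xi_i/8\in Z_i$ and $r^0/8\in W_0(v)$. It follows that $\hat r\in Y$. By (3.8), Proposition 2.2, and convexity, $v+\hat r/8\in K$. Therefore $r^j/8\in W_j(v)$ for $j\ge1$.

*Step III: stability.* By the product rule and $|b|\le1$, each of the four functions $f\in\{r_1,r_2,m,b\}$ satisfies

$$|\partial_ef|^2\le C\big(|\partial_er|^2+|\partial_ev|^2|r|_e^2\big).$$

Let $\tilde T$ be the rectangle formed by the coarse squares that meet $T$. The two-dimensional discrete Sobolev inequality [18, Chapter 4] states that

$$\big(\max_{\tilde T}f-\min_{\tilde T}f\big)^2\le C\Lambda\sum_{e\subset\tilde T}|\partial_ef|^2.$$

Let $O_T$ be the sum of the left-hand sides over the four functions. Then

$$\sum_TO_T\le C\Lambda\|r\|_v^2.\tag{3.9}$$

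If $x\in T$ and $x^i$ is a vertex of $T$, then $f(x)$ and $I_if$ both lie in $[\min_{\tilde T}f,\max_{\tilde T}f]$. Using $|b|\le1$ again, we obtain

$$|\xi(x)-\xi_i|^2\le CO_T.\tag{3.10}$$

Put $\Xi=\sum_i\varphi_i\xi_i$. By (3.10), $|\partial_e\Xi|^2\le C(h/H)^2O_T$ for $e\subset T$, so $|\Xi|_1^2\le C\sum_TO_T$. By (3.6) and (3.7), we also have the pointwise bound $|\Xi|\le C|r|$.

The matrix $B_v$ is a bounded Lipschitz function of $v$ on the unit disc. Hence $r^0=B_v\Xi$ satisfies

$$|r^0|\le C|r|,\qquad|\partial_er^0|\le C\big(|\partial_e\Xi|+|\partial_ev|\,|r|_e\big).$$

Together with (3.9), this gives $\|r^0\|_v^2+\|\hat r\|_v^2\le C\Lambda\|r\|_v^2$.

Finally, (3.10) gives $\max_T|\hat r|^2\le CO_T$. Since $\sum_j\theta_j^2\le1$, the product rule yields

$$\sum_{j\ge1}\|\theta_j\hat r\|_v^2\le2\|\hat r\|_v^2+2\Theta\sum_T\max_T|\hat r|^2\le C\Theta\Lambda\|r\|_v^2.$$

This completes the proof. ∎

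The usual subspace correction argument now gives a contraction.

**Lemma 3.5.** *There is an absolute constant $C_1\ge1$ such that, for every $F=R+(\text{affine function})$ and every $v\in K$, Algorithm I satisfies*

$$F(v^+)-\min_KF\le\Big(1-\frac1{C_1\kappa}\Big)\Big(F(v)-\min_KF\Big).$$

*Proof.* Let $z$ minimize $F$ over $K$, and decompose $r=z-v$ by Lemma 3.4. Let $\kappa_0=C\Theta\Lambda\ge1$ be the constant in (3.5), and put $t=1/(60\kappa_0)$. Since $t\le1/8$, we have $tr^j\in W_j(v)$.

The point $v^+$ is the average of the points $v+w_j\in K$. Convexity, the upper bound in (3.4), and the minimality of $w_j$ give

$$F(v^+)-F(v)\le\alpha\sum_j\big(t\langle F'(v),r^j\rangle+6t^2\|r^j\|_v^2\big)\le\alpha t\big(\langle F'(v),r\rangle+\tfrac1{10}\|r\|_v^2\big).$$

By the lower bound in (3.4), the last bracket is at most $F(z)-F(v)$. Since $\alpha t\ge1/(C\kappa)$, the claim follows. ∎

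Exact solution of (2.9) is not essential. If each $w_j\in W_j(v)$ attains half of the minimal value, which is nonpositive, the same proof applies with $C_1$ doubled.

**Lemma 3.6.** *For every $q\in K$ and $k\ge1$, Algorithm II satisfies*

$$D(p^k)-D(q)\le\frac{160\lambda^2|q|_1^2+4\|g\|^2}{k^2}.\tag{3.11}$$

*Proof.* Put $A_k=k(k+1)/2$, $\epsilon_k=\Psi_k(z^k)-\min_K\Psi_k$, and $E_k=\sum_{i\le k}\epsilon_i$. Note that $\epsilon_0=0$.

If $\bar z$ minimizes $\Psi_{k-1}$ over $K$, then Lemma 3.3 gives $\Psi_{k-1}(z)-\Psi_{k-1}(\bar z)\ge8\lambda^2|z-\bar z|_1^2$ for $z\in K$. Applying this to $z$ and to $z^{k-1}$, we find

$$4\lambda^2|z-z^{k-1}|_1^2\le\Psi_{k-1}(z)-\Psi_{k-1}(z^{k-1})+2\epsilon_{k-1}.$$

Let $p(z)=(1-\tau_k)p^{k-1}+\tau_kz$. We have $D(p)=L_k(p)+\lambda^2\|\operatorname{div}_h(p-y^k)\|^2$ and $A_k\tau_k^2\le2$. Hence, by (2.4),

$$A_kD(p(z))\le A_{k-1}D(p^{k-1})+kL_k(z)+4\lambda^2|z-z^{k-1}|_1^2.$$

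Since $p(z^k)=p^k$, these two inequalities give by induction

$$A_kD(p(z))\le\Psi_k(z)+2E_{k-1}\qquad\forall z\in K.\tag{3.12}$$

In particular, $\min_K\Psi_k\ge-2E_{k-1}$. On the other hand, $\Psi_k(0)\le A_kD(0)\le A_k\|g\|^2$. Lemma 3.5 and the choice of $n_k$ therefore imply

$$\epsilon_k\le(k+1)^{-4}\big(A_k\|g\|^2+2E_{k-1}\big).$$

By induction, $\epsilon_k\le\|g\|^2/(k+1)^2$ and $E_k\le\|g\|^2$. Taking $z=z^k$ in (3.12), we conclude that

$$A_kD(p^k)\le\Psi_k(q)+2E_k\le A_kD(q)+80\lambda^2|q|_1^2+2\|g\|^2.$$

Dividing by $A_k\ge k^2/2$ gives (3.11). ∎

### 3.3. Regularity of nearly optimal dual fields

To use (3.11), we need a nearly optimal $q$ with small $|q|_1$. We start from a smoothed continuous problem. The divergence identity below underlies the $H^1$ estimates of Cianchi and Maz'ya [4] for fluxes of $p$-Laplace type, whose hypotheses exclude linear growth. We combine it with a logarithmic multiplier familiar from gradient estimates for minimal graphs [5, Chapter 16].

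**Lemma 3.7.** *Let $f$ be smooth, even, and 2-periodic in each variable, and let $\beta>0$. There is a smooth $u$ with the same symmetries such that*

$$u-\lambda\operatorname{div}\nu=f,\qquad\nu=\nabla u/J,\qquad J=(\beta^2+|\nabla u|^2)^{1/2}.$$

*It satisfies $\|u\|_\infty\le\|f\|_\infty$ and*

$$\lambda TV(u)\le(u,f-u)+\lambda\beta,\tag{3.13}$$

$$\lambda\|\nabla\nu\|^2\le\Big(1+\log\big(1+\|\nabla f\|_\infty/\beta\big)\Big)TV(f).\tag{3.14}$$

*Proof.* Modify the integrand $(\beta^2+|\cdot|^2)^{1/2}$ outside the disc of radius $1+\|\nabla f\|_\infty$, so that it is smooth, radial, and uniformly convex with bounded Hessian. The corresponding periodic problem has a unique weak solution $u$, which inherits the symmetries of $f$. Comparison with constants and with translates of $u$ gives $\|u\|_\infty\le\|f\|_\infty$ and $\|\nabla u\|_\infty\le\|\nabla f\|_\infty$. Thus $u$ solves the unmodified equation, and it is smooth by elliptic regularity [5].

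By symmetry, we may integrate by parts over $\Omega$ without boundary terms. Testing with $u$ and using $|\nabla u|^2/J\ge|\nabla u|-\beta$ proves (3.13).

Put $S=\nabla^2u/J$, $A=I-\nu\otimes\nu$, and $\psi=1+\log(J/\beta)\ge1$. Then

$$\nabla\nu=AS,\qquad(\nu\cdot\nabla)\nu=AS\nu,\qquad\nabla\psi=S\nu.$$

Multiply the identity

$$\operatorname{div}\big((\nu\cdot\nabla)\nu\big)=\operatorname{tr}\big((\nabla\nu)^2\big)+\nu\cdot\nabla\operatorname{div}\nu$$

by $\lambda\psi$ and integrate. Since $\nu\cdot\nabla u\ge0$, we obtain

$$\lambda\int_\Omega\big(\psi\operatorname{tr}(ASAS)+AS\nu\cdot S\nu\big)=\int_\Omega\psi\,\nu\cdot(\nabla f-\nabla u)\le\|\psi\|_\infty TV(f).\tag{3.15}$$

At a given point, choose orthonormal coordinates with $\nu=(|\nu|,0)$, and put $t=1-|\nu|^2\in(0,1]$. Then $A=\operatorname{diag}(t,1)$ and

$$\begin{aligned}\operatorname{tr}(ASAS)&=t^2S_{11}^2+2tS_{12}^2+S_{22}^2,\\ AS\nu\cdot S\nu&=(1-t)(tS_{11}^2+S_{12}^2),\\ |AS|^2&=t^2S_{11}^2+(1+t^2)S_{12}^2+S_{22}^2.\end{aligned}$$

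As $\psi\ge1$ and $1+t\ge1+t^2$, the integrand on the left of (3.15) is at least $|\nabla\nu|^2$. The bound $J\le\beta+\|\nabla f\|_\infty$ now gives (3.14). ∎

We transfer this estimate to the original datum and to the grid.

**Lemma 3.8.** *Let $|g|\le M$, $\ell=\lambda/M$, $\sigma\ge h$, and $\varepsilon=\sigma/\ell+h/\sigma$. There is $q\in K$ with*

$$\zeta(q)+\|u_h^*-u^*\|^2\le CM^2\varepsilon,\tag{3.16}$$

$$\lambda^2|q|_1^2\le C\big(M^2+\lambda TV(g_\sigma)\log(2+\ell/\sigma)\big).\tag{3.17}$$

*Proof.* If $\sigma\ge\ell$, take $q=0$ and note that $\zeta(0)$, $\|u_h^*\|^2$, and $\|u^*\|^2$ are at most $M^2$. Assume now that $\sigma<\ell$.

*Step I: a continuous field.* Apply Lemma 3.7 with $f=g_\sigma$ and $\beta=M\sigma/\ell^2$. Then $\lambda\beta=M^2\sigma/\ell$ and $\|\nabla f\|_\infty/\beta\le C\ell^2/\sigma^2$. Since $(u,f-u)\le M^2/4$, (3.13) gives $\lambda TV(u)\le2M^2$.

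Let $\varrho=\rho_\sigma*\rho_\sigma$ and

$$\Gamma(x)=\frac{x}{2\pi|x|^2}\int_{|y|>|x|}\varrho(y)\,dy.$$

This kernel is curl free, its divergence is the Dirac mass minus $\varrho$, and $\|\Gamma\|_{L^1(\mathbb R^2)}\le2\sigma$. The periodic field $d=\lambda^{-1}\Gamma*g$ therefore satisfies

$$\lambda\operatorname{div}d=g-\varrho*g,\qquad\|d\|_\infty\le2\sigma/\ell,\qquad\lambda\|\nabla d\|=\lambda\|\operatorname{div}d\|\le2M.$$

The equality of norms follows from Parseval's identity, since $d$ is curl free.

Set $P=d-\rho_\sigma*\nu$ and $w=\rho_\sigma*u$. The component $P_l$ is odd and 2-periodic in $x_l$, so $P$ has zero normal trace on $\partial\Omega$. Moreover,

$$g-\lambda\operatorname{div}P=w.\tag{3.18}$$

By (3.14), $\lambda^2\|\nabla P\|^2$ is bounded by the right-hand side of (3.17).

*Step II: a discrete field.* For $x\in\mathcal N$, let $(P_h)_l(x)$ be the mean of $P_l$ over the side $\{y_l=x_l\}$ of the square $x+(-h,0)^2$. Then $P_h\in Y$, and $\operatorname{div}_hP_h=\Pi\operatorname{div}P$ by the divergence theorem. The scaled trace and Poincaré inequalities on pairs of adjacent squares give $|P_h|_1\le C\|\nabla P\|$.

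We have $|\rho_\sigma*\nu|\le1$ and $|\nabla(\rho_\sigma*\nu)|\le C/\sigma$. Hence both $|P|$ and $|P_h|$ are at most $1+\eta$, with $\eta=C\varepsilon$. Thus $q=P_h/(1+\eta)$ belongs to $K$ and satisfies (3.17).

*Step III: near optimality.* Write $\bar w=\Pi w$. For every $p\in K$,

$$D(p)=2(\bar w,g)-\|\bar w\|^2-2\lambda(\bar w,\operatorname{div}_hp)+\|u(p)-\bar w\|^2.$$

Subtracting this identity for $p_h^*$ from the one for $q$ yields

$$\zeta(q)+\|u_h^*-\bar w\|^2\le\|u(q)-\bar w\|^2+2\lambda\big(TV_h(\bar w)-(\bar w,\operatorname{div}_hq)\big).\tag{3.19}$$

We estimate the three terms on the right.

First, (3.18) gives $u(q)-\bar w=\frac\eta{1+\eta}\Pi(g-w)$. Since $|w|\le M$, we have $\|u(q)-\bar w\|^2\le4M^2\eta$.

Second, for each pixel $Q_x$,

$$(\nabla_h\bar w)_l(x)=h^{-2}\int_{Q_x}\int_0^1\partial_lw(y+th\mathbf e_l)\,dt\,dy.$$

At the boundary this holds by even reflection. Comparing with the mean of $\partial_lw$ over $Q_x$, we get

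$$\lambda TV_h(\bar w)\le\lambda TV(w)+C\lambda h\|\nabla^2w\|_{L^1}\le\lambda TV(u)\Big(1+\frac{Ch}\sigma\Big)\le\lambda TV(u)+CM^2\varepsilon.$$

Third, the Poincaré inequality gives $\|w-\bar w\|_{L^1}\le Ch\,TV(u)\le CM\varepsilon$. Also $(w,g)=(u,f)$ and $\|\bar w\|\le\|u\|$. By (3.13),

$$(\bar w,g-\bar w)\ge(u,f-u)-CM^2\varepsilon\ge\lambda TV(u)-CM^2\varepsilon.$$

Since $(\bar w,g-\bar w)\le M^2/4$, it follows that

$$\lambda(\bar w,\operatorname{div}_hq)=\frac{(\bar w,g-\bar w)}{1+\eta}\ge\lambda TV(u)-CM^2\varepsilon.$$

The right-hand side of (3.19) is therefore at most $CM^2\varepsilon$.

The derivation of (3.19) applies equally to (1.2), with $w$, $P/(1+\eta)$, and $TV$ in place of $\bar w$, $q$, and $TV_h$. Using $TV(w)\le TV(u)$ and $(w,g-w)\ge(u,f-u)$, it gives $\|u^*-w\|^2\le CM^2\varepsilon$. Finally, $\|w-\bar w\|^2\le2M\|w-\bar w\|_{L^1}\le CM^2\varepsilon$. The triangle inequality proves (3.16). ∎

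### 3.4. Proofs of the main results

*Proof of Theorem 3.1.* Insert the field $q$ of Lemma 3.8 into (3.11). This bounds $\zeta(p^k)$ by the right-hand side of (3.1). By (2.2),

$$\|u^k-u^*\|^2\le2\zeta(p^k)+2\|u_h^*-u^*\|^2,$$

and (3.16) completes the proof. ∎

*Proof of Theorem 3.2.* We have $k+1\le n\le C\kappa k\log(k+1)$, so

$$1/k\le C\kappa\log n/n.\tag{3.20}$$

(i) Take $\sigma=\max\{h^{1/2},k^{-2}\}$. Since $TV(g_\sigma)\le TV(g)$, (3.1) gives

$$\|u^k-u^*\|^2\le C'\Big((1+TV(g))\frac{\log(k+1)}{k^2}+h^{1/2}\Big).$$

Now apply (3.20).

(ii) Use the same $\sigma$, which is at most one. At any point, $\nabla(\rho_\sigma*\omega)=\sum_Q\omega_Qa_Q$, where $Q$ ranges over the pixels and the vectors $a_Q$ are deterministic. Only a bounded number of reflected copies of a pixel meet a disc of radius $\sigma$. Hence

$$\max_Q|a_Q|\le Ch^2/\sigma^3,\qquad\sum_Q|a_Q|\le C/\sigma.$$

The values $\omega_Q$ are centered, uncorrelated, and bounded by $2M$. Therefore

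$$\mathbb E|\nabla(\rho_\sigma*\omega)|^2\le CM^2h^2/\sigma^4\le CM^2.$$

Thus $\mathbb E\,TV(g_\sigma)\le TV(f)+CM$. Take expectations in (3.1) and argue as in (i).

(iii) We always have $TV(g_\sigma)\le CM/\sigma$. With $\sigma=\max\{h^{1/2},k^{-1}\}$, (3.1) gives

$$\zeta(p^k)+\|u^k-u^*\|^2\le C'\big(\log(k+1)/k+h^{1/2}\big).$$

By (3.20), this proves the first estimate in (3.3).

It also shows that $\zeta(p^k)\le C'k^{-2/5}$ when $h\le k^{-4/5}$. When $h>k^{-4/5}$, the same bound follows from (3.11) with $q=p_h^*$, because $|p_h^*|_1^2\le16h^{-2}$. The second estimate in (3.3) now follows from (2.2) and (3.20). ∎

## 4. Conclusion

We have given a coarse mesh correction that makes overlapping domain decomposition for the dual ROF model scalable, as sought in [3]. For bounded images of bounded variation, with or without bounded uncorrelated pixel noise, the error decays like $1/n$ up to logarithms until it reaches the order $h^{1/4}$. Below that level the method remains scalable, but we have proved only the slower rate in (3.3).

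The analysis is restricted to scalar images on a square. We have not optimized the constants or tested the method numerically, and we do not know whether the exponents in Theorem 3.2 are optimal among scalable methods.
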